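# A short proof that polynomial covariances span the inverse mean subspace for moment-determinate responses

Claude

*Autonomous unpublished manuscript*

**Summary.** Yin and Cook (2002) stated that the covariances between the predictors and the powers of the response span the subspace targeted by sliced inverse regression. Their statement is false for some unbounded responses, even with a normal predictor. We prove it for every response whose distribution is determined by its moments, and for predictors with finite variance. The proof uses the eigenvectors of a Hermitian matrix, the method of moments and uniqueness of characteristic functions. It assumes no theorem on polynomial approximation. For a continuous response with finite moments, determinacy is also necessary if the equality is to hold for all predictors with finite variance and continuous inverse mean.

*Keywords*: Central subspaces; Covariance subspaces; Method of moments; Moment problem; Sliced inverse regression

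## 1. Introduction

The dependence of a response $Y$ on a standardized predictor vector $\mathbf Z$ can be explored by averaging $\mathbf Z$ within slices of $Y$, as in sliced inverse regression (SIR; Li, 1991). It can also be explored through the covariances of $\mathbf Z$ with $Y,Y^2,\ldots$. The main structural result of Yin and Cook (2002), their proposition 4, says that the two approaches lead to the same subspace in the population. Part (a) of that result concerns a response with finite support. Part (b) concerns a continuous response for which $E(\mathbf Z|Y)$ is continuous.

Part (b) cannot be proved as printed, because it has counterexamples. We prove it when the distribution of $Y$ is determined by its moments. This covers all the cases that the original argument establishes, without either continuity assumption. No larger class of continuous responses can be allowed without further conditions on the predictors.

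In Section 2 we recall the subspaces and the earlier proofs. The main result is in Section 3, along with the counterexample and the converse. Section 4 concerns the central $k$th-moment subspace, and Section 5 compares the proof with its predecessors. Proofs are collected in Appendix A; Sections A.1 and A.2 contain the whole proof of the main result.

Throughout, $Y$ is a scalar with finite moments of all orders, and the $p\times1$ vector $\mathbf Z$ is the predictor $\mathbf X$ standardized to have mean 0 and identity covariance matrix. The support of $Y$ is $R(Y)$, and a *continuous* response is one whose distribution has no atoms. Equalities between random variables hold almost surely.

## 2. The two subspaces

### 2.1. Definitions

The *covariance subspace* of order $k$ is

$$\mathcal S^{(k)}_{\rm cov}=\operatorname{span}\{E(Y\mathbf Z),\ldots,E(Y^k\mathbf Z)\}.$$

The *inverse mean subspace* $\mathcal S_{E(\mathbf Z|Y)}$ is the smallest subspace that contains $E(\mathbf Z|Y)$ with probability 1. When $y\mapsto E(\mathbf Z|Y=y)$ is continuous on $R(Y)$, in particular when $R(Y)$ is finite, this is the span of its values on $R(Y)$. Our definition therefore agrees with that of Yin and Cook under their assumptions.

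We call $Y$ *determinate* if no other distribution on the real line has the same moments. This holds if $Y$ is bounded or, more generally, has a moment-generating function near 0 (Billingsley (1995), theorem 30.1).

### 2.2. Earlier proofs

Yin and Cook (2002) obtained part (a) from a Vandermonde factorization. For part (b) they represented the inverse mean subspace by a covariance matrix, approximated $E(\mathbf Z|Y)$ uniformly by Weierstrass's theorem and passed to a limit. This is valid for bounded $Y$. For unbounded $Y$ they discarded the tails, but a polynomial that is accurate on an interval is uncontrolled outside it.

The closest later results are theorem 4.2 of Portier and Delyon (2011) and, for central subspaces, theorem 2.1 of Yin and Li (2011). Both treat general families of functions of $Y$, and both take density of the family as a hypothesis. For a general determinate response, the hypothesis must be supplied by the theorem of Riesz (1923) that polynomials are dense in $L^2$ of a determinate distribution. That theorem contains the difficulty, so we do not use it.

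## 3. Connection between $\mathcal S^{(k)}_{\rm cov}$ and $\mathcal S_{E(\mathbf Z|Y)}$

### 3.1. Population structure

We begin with a single linear combination of the predictors.

**Proposition 1.** Let $Y$ be determinate and let $U$ be a real random variable with $E(U^2)<\infty$. If $E(UY^j)=0$ for $j=0,1,2,\ldots$, then $E(U|Y)=0$.

This statement is equivalent to Riesz's theorem; our contribution is its direct proof. The idea is to adjust $1/(Y-\zeta)$, for non-real $\zeta$, so that it becomes orthogonal to $U$. A matrix argument shows that the moments of $Y$ cannot detect the adjustment. Determinacy then forces the adjustment to be 0.

The main result follows by taking orthogonal complements.

**Proposition 2.**

(a) If $Y$ has finite support $\{a_0,\ldots,a_k\}$, then $\mathcal S_{E(\mathbf Z|Y)}=\mathcal S^{(k)}_{\rm cov}$.

(b) If $Y$ is determinate, then
$$\mathcal S_{E(\mathbf Z|Y)}=\operatorname{span}\{E(Y^j\mathbf Z),\ j=1,2,\ldots\}=\lim_{k\to\infty}\mathcal S^{(k)}_{\rm cov},$$
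and the limit is attained at a finite $k$.

### 3.2. The role of determinacy

The following example, built on an integral of Stieltjes (1894), shows that the two continuity assumptions of the printed statement are not enough.

#### 3.2.1. Example 1

Let $p=1$, let $\phi$ be the standard normal density, and let $(Z,W)$ have density

$$\phi(z)\,\tfrac16 t^3e^{-t}\{1+\operatorname{sgn}(z)\sin t\},\qquad z\in\mathbb R,\ t>0.$$

Put $Y=W^4$. Since $(1-\mathrm i)^4=-4$ is real,

$$\int_0^\infty t^{4j+3}e^{-t}\sin t\,dt=\operatorname{Im}\frac{(4j+3)!}{(1-\mathrm i)^{4j+4}}=0,\qquad j=0,1,\ldots.$$

The case $j=0$ shows that $Z$ is standard normal. The other cases give $E(Y^j|Z)=(4j+3)!/6$, a constant, so $E(Y^jZ)=0$ for every $j$. However,

$$E(Z|Y)=(2/\pi)^{1/2}\sin(Y^{1/4}).$$

Here $Y$ has a density, all joint moments are finite, and the inverse mean is bounded and continuous on $R(Y)=[0,\infty)$. Yet $\mathcal S_{E(Z|Y)}=\mathbb R$ and $\mathcal S^{(k)}_{\rm cov}=\{0\}$ for all $k$.

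#### 3.2.2. A converse

The equality can fail for every continuous response that proposition 2 leaves out.

**Proposition 3.** Let $Y$ be continuous and not determinate. Then there is a continuous function $g$ such that $Z=g(Y)$ has mean 0 and variance 1, and $E(Y^jZ)=0$ for all $j$. Thus $\mathcal S_{E(Z|Y)}=\mathbb R$ and $\mathcal S^{(k)}_{\rm cov}=\{0\}$ for all $k$.

The predictor in proposition 3, unlike that in example 1, is not claimed to have moments beyond the second.

## 4. $k$th-moment dimension reduction subspaces

Write $\mathbf V=\boldsymbol\eta^{\rm T}\mathbf X$ and $m_j=E(Y^j|\mathbf X)$. Let $M^{(1)}=m_1$, and let $M^{(j)}=E\{(Y-m_1)^j|\mathbf X\}$ for $j\ge2$. The span of $\boldsymbol\eta$ is a *$k$th-moment dimension reduction subspace* (DRS) if condition (i) below holds, and a DRS if $Y\perp\!\!\!\perp\mathbf X|\mathbf V$. The smallest subspaces of these kinds, when they exist, are denoted by $\mathcal S^{(k)}_{Y|\mathbf X}$ and $\mathcal S_{Y|\mathbf X}$.

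**Proposition 4.**

(a) The following conditions are equivalent:

- (i) $Y\perp\!\!\!\perp(M^{(1)},\ldots,M^{(k)})|\mathbf V$;
- (ii) $\operatorname{cov}(Y^j,M^{(j)}|\mathbf V)=0$ for $j\le k$;
- (iii) $m_1,\ldots,m_k$, or equivalently $M^{(1)},\ldots,M^{(k)}$, are functions of $\mathbf V$;
- (iv) $\operatorname{cov}\{Y^j,f(\mathbf X)|\mathbf V\}=0$ for $j\le k$ and all square-integrable $f(\mathbf X)$.

(b) Let $\boldsymbol\gamma$ span a $k$th-moment DRS for $Y$ on $\mathbf Z$, and suppose that $E(\mathbf Z|\boldsymbol\gamma^{\rm T}\mathbf Z)=P_{\boldsymbol\gamma}\mathbf Z$, where $P_{\boldsymbol\gamma}$ is the orthogonal projection on that span. Then the span contains $E\{q(Y)\mathbf Z\}$ for every polynomial $q$ of degree at most $k$.

(c) If $Y$ is determinate, a subspace that is a $k$th-moment DRS for every $k$ is a DRS. Hence, if $\mathcal S_{Y|\mathbf X}$ and all the $\mathcal S^{(k)}_{Y|\mathbf X}$ exist, then $\mathcal S^{(k)}_{Y|\mathbf X}=\mathcal S_{Y|\mathbf X}$ for large $k$.

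Parts (a) and (b) are propositions 1 and 2 of Yin and Cook (2002), the first of which extends a result of Cook and Li (2002). We include condensed forms of their arguments for completeness. Part (c) is another use of our proposition 1; it also follows from Yin and Li (2011) together with Riesz's theorem. Some condition on $Y$ is needed in part (c), since example 1 has $\mathcal S^{(k)}_{Y|Z}=\{0\}$ for every $k$ although $Y$ and $Z$ are dependent.

## 5. Discussion

### 5.1. What is simplified

The main proof relies on three standard facts.

(a) A Hermitian matrix has real eigenvalues and an orthonormal basis of eigenvectors.

(b) If $Y$ is determinate and each moment of $Y_n$ converges to that of $Y$, then $Y_n\to Y$ in distribution. This is the method of moments (Billingsley (1995), theorem 30.2), a consequence of tightness and uniform integrability.

(c) A finite signed measure is determined by its Fourier transform.

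None of these concerns approximation by polynomials. The earlier routes to the same generality that we know pass through Riesz's theorem. Its standard proofs develop orthogonal polynomials and their nested circles (Akhiezer, 1965), or Gauss quadrature and its estimates (Freud, 1971), or the equivalence of determinacy with essential self-adjointness of an unbounded operator (Simon, 1998). In Section A.1 this theory is replaced by one added vector and the two identities (3). No error estimate is needed.

For a bounded response, orthogonality and Weierstrass's theorem already give a short proof. Section A.2.1 shows that, under the original continuity assumption, Weierstrass's theorem can be dropped too.

### 5.2. Sources of the argument

Without the added vector $w$, the matrix in Section A.1 is the one that generates Gauss quadrature (Golub and Welsch, 1969), and passing to a limit in such quadratures is classical. The term $G^2/H$ in equation (2) is the infinite-coupling case of the resolvent formula for a rank-one perturbation (Simon (2005), chapter 11), which suggested the choice of $w$. We have not seen these ideas combined in this way, although the literature on the moment problem is large.

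## Appendix A: Justifications

### A.1. Proposition 1

We may assume that $E(U^2)>0$. Fix a real $x$, put $\zeta=x+\mathrm i$, and define

$$G=E\Big(\frac{U}{Y-\zeta}\Big),\qquad H=E\Big(\frac{U^2}{Y-\zeta}\Big),\qquad w=\frac{1-(G/H)U}{Y-\zeta}. \tag{1}$$

Here $H\ne0$ because $\operatorname{Im}H=E(U^2/|Y-\zeta|^2)>0$. Both $w$ and $Yw$ are square integrable, since $1/(y-\zeta)$ and $y/(y-\zeta)$ are bounded for real $y$. Directly from expression (1),

$$E(Uw)=0,\qquad E(w)=E\Big(\frac1{Y-\zeta}\Big)-\frac{G^2}{H}. \tag{2}$$

Let $\mathcal L_n$ be the complex span of $1,Y,\ldots,Y^n,w$, with inner product $\langle f,h\rangle=E(f\bar h)$, and let $P$ be the orthogonal projection on $\mathcal L_n$. By the hypothesis and equation (2), $PU=0$.

Define $Af=P(Yf)$ on the finite-dimensional space $\mathcal L_n$. This map is Hermitian because $\langle Af,h\rangle=E(Yf\bar h)$. It satisfies

$$A^j1=Y^j\quad(j\le n),\qquad (A-\zeta)w=P\{1-(G/H)U\}=1. \tag{3}$$

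Take an orthonormal basis of eigenvectors $e_r$ of $A$, with eigenvalues $\lambda_r$. The weights $|\langle1,e_r\rangle|^2$ sum to 1. Let $Y_n$ be a random variable whose distribution places these weights at the $\lambda_r$. Then $E\{\psi(Y_n)\}=\langle\psi(A)1,1\rangle$ for any function $\psi$, so identities (3) give

$$E(Y_n^j)=E(Y^j)\quad(j\le n),\qquad E\Big(\frac1{Y_n-\zeta}\Big)=E(w).$$

By the method of moments, $Y_n\to Y$ in distribution. Since $1/(y-\zeta)$ is bounded and continuous, and $w$ does not depend on $n$, it follows that $E(w)=E\{1/(Y-\zeta)\}$. Equation (2) now gives $G=0$.

Taking imaginary parts, $E[U/\{1+(x-Y)^2\}]=0$ for every real $x$. Multiply by $e^{\mathrm itx}$ and integrate over $x$. Fubini's theorem and the Cauchy characteristic function give $\pi e^{-|t|}E(Ue^{\mathrm itY})=0$ for all real $t$. The signed measure $B\mapsto E(U1_{\{Y\in B\}})$ therefore vanishes, which means that $E(U|Y)=0$. ∎

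### A.2. Proposition 2

For $\mathbf v\in\mathbb R^p$ put $U=\mathbf v^{\rm T}\mathbf Z$. Since $E(U)=0$,

$$\mathbf v\perp\mathcal S^{(k)}_{\rm cov}\iff E(UY^j)=0\ \ (0\le j\le k),\qquad\quad \mathbf v\perp\mathcal S_{E(\mathbf Z|Y)}\iff E(U|Y)=0.$$

The second condition implies the first for every $k$, so only the reverse implication is needed.

In part (a), $E(U|Y)$ is by interpolation a polynomial in $Y$ of degree at most $k$. The first condition thus gives $E\{E(U|Y)^2\}=E\{U\,E(U|Y)\}=0$.

In part (b), the first condition for all $k$ implies the second by proposition 1. The limit is attained because an increasing sequence of subspaces of $\mathbb R^p$ is eventually constant. ∎

#### A.2.1. A shortcut for a bounded response with continuous inverse mean

In this case proposition 1 can be bypassed by the classical peak polynomial argument, which is usually given for trigonometric series (Zygmund (1959), chapter I). Suppose that $g(y)=E(U|Y=y)$ is continuous on the compact set $R(Y)$ and orthogonal to all polynomials, and that $g(y_0)>0$ for some $y_0\in R(Y)$.

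Choose $\delta>0$ so that $g>0$ within distance $\delta$ of $y_0$. Choose $\varepsilon>0$ so that $q(y)=1+\varepsilon\{\delta^2-(y-y_0)^2\}$ is non-negative on $R(Y)$. Then $q(Y)>1$ on the event $|Y-y_0|<\delta$, which has positive probability, and $0\le q(Y)\le1$ otherwise. Hence $0=E\{g(Y)q(Y)^n\}\to\infty$, a contradiction. The same applies to $-g$, so $g=0$.

### A.3. Proposition 3

This converse, which is not used elsewhere, relies on one classical fact (Akhiezer (1965), chapters 1 and 2). If $Y$ is not determinate and $p_0,p_1,\ldots$ are its orthonormal polynomials, then $\sum_n|p_n(\zeta)|^2$ converges uniformly on compact subsets of the complex plane.

Choose $a$ with $0<\Pr(Y\le a)<1$. Put $h(y)=\max(y-a,0)$ and $c_n=E\{h(Y)p_n(Y)\}$, so that $\sum c_n^2<\infty$. By the Cauchy–Schwarz inequality, $f=\sum c_np_n$ converges uniformly on compact sets and is thus entire. The series also converges in $L^2$ to the projection of $h(Y)$ on the closure of the polynomials. Hence $g=h-f$ is real and continuous on $\mathbb R$, and $g(Y)$ is square integrable and orthogonal to $1,Y,Y^2,\ldots$.

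Suppose that $g(Y)=0$. Then $f(Y)=0$ on the event $Y\le a$. As $Y$ has no atoms, $f$ has uncountably many zeros and so vanishes identically. This gives $h(Y)=0$, contradicting $\Pr(Y>a)>0$. We may therefore rescale $g(Y)$ to have variance 1. ∎

### A.4. Proposition 4

#### A.4.1. Part (a)

The difference $M^{(j)}-m_j$ is a polynomial in $m_1,\ldots,m_{j-1}$, so the two forms of condition (iii) agree by induction. Conditioning on $\mathbf X$ gives $\operatorname{cov}\{Y^j,f(\mathbf X)|\mathbf V\}=\operatorname{cov}\{m_j,f(\mathbf X)|\mathbf V\}$. Thus (iii) implies (i) and (iv), each of which implies (ii).

If (ii) holds and $m_1,\ldots,m_{j-1}$ are functions of $\mathbf V$, where $j\le k$, then
$$0=\operatorname{cov}(m_j,M^{(j)}|\mathbf V)=\operatorname{var}(m_j|\mathbf V).$$
Condition (iii) follows by induction. ∎

#### A.4.2. Part (b)

By part (a), $m=E\{q(Y)|\mathbf Z\}$ is a function of $\boldsymbol\gamma^{\rm T}\mathbf Z$. Hence $E\{q(Y)\mathbf Z\}=E(m\mathbf Z)=P_{\boldsymbol\gamma}E(m\mathbf Z)$. ∎

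#### A.4.3. Part (c)

For bounded $f$, put $U=f(\mathbf X)-E\{f(\mathbf X)|\mathbf V\}$. Every $m_j$ is a function of $\mathbf V$, so $E(UY^j)=E(Um_j)=0$ for all $j\ge0$. By proposition 1, for every bounded $h$,

$$0=E\{Uh(Y)\}=E\big(f(\mathbf X)\,[h(Y)-E\{h(Y)|\mathbf V\}]\big).$$

Since $f$ is arbitrary, $E\{h(Y)|\mathbf X\}=E\{h(Y)|\mathbf V\}$, and so $Y\perp\!\!\!\perp\mathbf X|\mathbf V$.

Finally, the $\mathcal S^{(k)}_{Y|\mathbf X}$ increase within $\mathcal S_{Y|\mathbf X}$ and are eventually constant. Their final value is a $k$th-moment DRS for every $k$, hence a DRS, and therefore equals $\mathcal S_{Y|\mathbf X}$. ∎
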